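# Hardness of Backup Allocation for an Unbounded Number of Edge Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *backup allocation* problem one buys spare capacity, at linear cost, in an undirected network, so that after any $k$ edge failures each failed primary edge can be replaced by a single path. Chekuri, Gupta, Kumar, Naor and Raz gave an $O(k)$-approximation. We prove lower bounds for the case where $k$ is part of the input.

When the primary network consists of $d$ parallel unit edges, we determine the approximation threshold exactly: ratio $d$ is achievable, and ratio $d-\varepsilon$ is NP-hard for every fixed $d\ge2$ and $\varepsilon>0$. In terms of $k$, there is no polylogarithmic ratio unless P = NP, and no ratio $k^{o(1)}$ under Gap-ETH. If the Projection Games Conjecture holds, then ratio $O(k^\gamma)$ is NP-hard for some $\gamma>0$. These lower bounds extend to simple graphs with unit costs and a star as primary network. For unsplit demands they also extend to simultaneous primary and backup allocation, with local or end-to-end restoration.

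In contrast, the dependence on $k$ disappears if primary edges may not carry backup capacity, or if the cost is compared with the optimum for $(1+\varepsilon)k$ failures.

**Key Words.** Network design, Link failure, Restoration, Hardness of approximation, Label cover.

## 1. Introduction

A network that must recover quickly from link failures needs its spare capacity reserved in advance. Chekuri, Gupta, Kumar, Naor and Raz [6] formalized this task as the backup allocation problem, and gave an $O(k)$-approximation against $k$ failures.

For unit capacities their algorithm has two steps. It first buys a subgraph that keeps the ends of every failed primary edge connected, at a constant times the optimal cost. It then multiplies all capacities by $k$, because $k$ failed edges might be rerouted over the same link. The whole dependence on $k$ comes from the second step, which looks wasteful. In ordinary survivable network design, Jain's ratio of 2 [14] does not depend on the number of failures. We know of no earlier lower bound for backup allocation beyond the constant one inherited from the Steiner tree problem.

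We show that the second step reflects a real difficulty. Measured by the number of primary edges that can fail together, its loss is exactly optimal. Measured by $k$, the loss cannot be made polylogarithmic unless P = NP, or subpolynomial under Gap-ETH. In all our hard instances $k$ grows with the size of the network; we prove no lower bound for fixed $k$.

### 1.1. Models and Results

We use the model of [6]. The *base network* is an undirected multigraph $G=(V,E)$ with a cost $c_e\ge0$ per unit of capacity. A set $E^p\subseteq E$ of *primary edges* has capacities $u^p(e)>0$.

An allocation $u^b:E\to\mathbb R_{\ge0}$ is *$k$-resilient* if the following holds for every $F\subseteq E$ with $|F|\le k$. Each $e\in F\cap E^p$ can send $u^p(e)$ units between its ends along a single path of $G-F$, so that the total load on every edge $f$ is at most $u^b(f)$. A primary edge may carry backup capacity, which is lost when the edge fails. We write $\mathsf{OPT}_k$ for the least cost $\sum_f c_fu^b(f)$ of a $k$-resilient allocation.

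*Few primary edges.* In a *$d$-bundle instance*, $E^p$ consists of $d$ parallel edges of capacity 1 between two vertices $s$ and $t$. Multiplying a minimum cost flow by $d$ gives a $d$-approximation. We prove that for every fixed $d\ge2$ and $\varepsilon>0$, with $k$ in the input, ratio $d-\varepsilon$ is NP-hard (Theorem 3.4).

*Dependence on $k$.* We reduce label cover to bundle instances with only a polynomial loss in the gap. This excludes the following ratios for polynomial time algorithms (Theorem 4.4).

| Assumption | Ratio excluded |
|---|---|
| P ≠ NP | $O(\log^c k)$, for every $c$ |
| NP ⊄ DTIME$(n^{\mathrm{polylog}\,n})$ | $2^{\log^{1-\varepsilon}k}$, for every $\varepsilon\in(0,1)$ |
| ETH | $k^{\gamma/\log\log\log k}$, for some $\gamma>0$ |
| Gap-ETH | $k^{o(1)}$ |
| Projection Games Conjecture and P ≠ NP | $O(k^\gamma)$, for some $\gamma>0$ |

The same construction gives an unconditional integrality gap of $k^{\Omega(1)}$ for the linear program of [6], even after flow constraints for all failure scenarios are added (Theorem 4.5).

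*Primary and backup allocation.* The conclusions of [6] ask about better algorithms for choosing the primary and backup networks together, and about end-to-end restoration. When $k$ is in the input and each demand uses a single path, the hardness results above hold for both problems. They hold even on simple graphs with unit costs, as they do for backup allocation with a star as primary network (Theorem 5.2).

*Removing the factor $k$.* Two changes to the problem remove the hardness, for arbitrary primary networks and capacities (Theorem 6.2). If primary edges may not carry backup capacity, there is a 16-approximation for all $k$. In the original model, for $j\ge1$, one can find a $k$-resilient allocation of cost at most $16\lceil \min\{k,|E^p|\}/j\rceil\,\mathsf{OPT}_{k+j}$, provided that the latter is finite. As a function of fixed $|E^p|>j$, this tradeoff is optimal up to a constant factor unless P = NP.

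### 1.2. Related Work

Chekuri et al. [6] prove $\Omega(\log^{2-\varepsilon}n)$ hardness for a different problem, in which the restored network must be a tree. Brightwell, Oriolo and Shepherd [3] study the reservation of capacity in a digraph so that a given $s$–$t$ flow survives arc failures, and show that the integral version is NP-hard. Bundle instances whose primary edges cost nothing are the undirected version of their integral problem, with demand $d$ and $k-d$ failures. Our lower bounds therefore apply to that version too. With linear costs, superconstant hardness is also known for robust network design, where the uncertainty is a polytope of demands [2].

The closest lower bounds concern *fixed-charge* problems, in which one payment buys the whole capacity of an edge. Single-pair capacitated network design is label cover hard in directed graphs [4] and in undirected graphs [5]. We take from [5] the idea of simulating arcs in an undirected single-pair instance. Adjiashvili et al. [1] reduce directed Steiner tree to a fault-tolerant path problem in which some arcs never fail. There, as in our Section 3, the failures single out one terminal.

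These reductions rely on fixed charges or on edges that cannot fail, and backup allocation has neither. We replace them by two ingredients. The first is a set of *direct arcs*, which are affordable at the capacity needed for connectivity and too expensive at the capacity needed for restoration. The second is a system of almost disjoint tests, which prevents the adversary from gaining by attacking several tests at once.

Several of our tools are standard. The recursion in Section 3 is in the spirit of Halperin and Krauthgamer [12]. The use of pairwise disagreeing label lists in Section 4 follows Feige [11] and Moshkovitz [17], and almost disjoint sets obtained from polynomials appear in [18].

### 1.3. Paper Organization

Section 2 introduces a directed covering problem and reduces it to backup allocation. Sections 3 and 4 construct hard instances of that problem, giving the bounds in terms of $d$ and of $k$. Section 5 treats the other models, and Section 6 gives the algorithms.

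## 2. The Closed Set Covering Problem

An instance consists of an integer $d\ge1$ and a loopless digraph on a vertex set $U$. Every vertex $v$ has an integer *weight* $b(v)$, and the positive weights sum to $\beta\ge1$. Every arc is either *free* or *priced*, and a priced arc $a$ has a positive integer cost $c_a$.

A set $S\subseteq U$ is *closed* if no free arc leaves it. Put $b(S)=\sum_{v\in S}b(v)$. For a nonnegative vector $x$ on the priced arcs, let $x^+(S)$ be the sum of $x$ over the priced arcs leaving $S$, and let $c(x)=\sum_a c_ax_a$. We use two notions of cover.

- $x$ is a *strong cover* if $x^+(S)\ge b(S)+d-1$ for every closed $S$ with $b(S)\ge1$.
- $x$ is a *weak $j$-cover*, for an integer $j\ge0$, if $x^+(S)\ge d$ for every closed $S$ with $b(S)\ge j+1$.

Let $\mathsf{STRONG}$ and $\mathsf{WEAK}_j$ be the least costs of *integral* covers of the two kinds.

### 2.1. Reduction to Backup Allocation

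We build a $d$-bundle instance $G$ as follows.

1. Replace each priced arc $a=(v,w)$ by new vertices $a^-,a^+$ of weight 0, free arcs $(v,a^-)$ and $(a^+,w)$, and $\beta+d$ parallel undirected *priced edges* $a^-a^+$ of cost $c_a$. Let $U'$ be the resulting vertex set and $A'$ the set of all free arcs.
2. Add vertices $s$ and $t$. Add $b(v)$ edges $sv$ if $b(v)>0$, and $-b(v)$ edges $vt$ if $b(v)<0$.
3. Replace each arc $(v,w)\in A'$ by $\beta$ copies of each of the edges $sw$, $wv$ and $vt$.
4. Add $d$ primary edges $st$ of capacity 1.

The edges of Steps 2–4 have cost 0 and are called *free edges*. Set
$$k=\beta(|A'|+1)+d-1 .$$

Every $s$–$t$ cut has source side $T\cup\{s\}$ for some $T\subseteq U'$. Let $\varphi(T)$ be the number of free edges in this cut, and let $\ell(T)$ be the number of arcs of $A'$ leaving $T$. Step 2 contributes $\beta-b(T)$ edges to the cut. Of the three edges $sw,wv,vt$, all are cut if $v\in T$ and $w\notin T$, and exactly one is cut otherwise. Hence
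$$\varphi(T)=k+1-b(T)+2\beta\,\ell(T).\tag{2.1}$$

**LEMMA 2.1.** *For every strong cover $x$ there is a capacity vector $u$ on $G$ of cost at most $c(x)$, integral if $x$ is, with the following properties.*

(a) *$u=d$ on free edges and $u\le1$ on priced edges.*

(b) *If an $s$–$t$ cut has $\varphi\le k$ free edges, then its priced edges have total capacity at least $k-\varphi+d$.*

(c) *After any $k$ or fewer edges are deleted, $u$ supports an $s$–$t$ flow of value $d$.*

*In particular, $\mathsf{OPT}_k\le\mathsf{STRONG}$.*

**PROOF.** Since $b(S)\le\beta$ for all $S$, we may assume $x_a\le\beta+d$. Distribute $x_a$ over the priced edges of $a$, with at most 1 on each, and integrally if $x_a$ is an integer. Give the free edges capacity $d$. This gives (a).

Suppose $\varphi(T)\le k$. By (2.1), $\ell(T)=0$ and $b(T)=k+1-\varphi(T)\ge1$. So $S=T\cap U$ is closed, and $b(S)=b(T)$. If a priced arc $a$ leaves $S$, then $\ell(T)=0$ forces $a^-\in T$ and $a^+\notin T$. The priced edges in the cut therefore have capacity at least $x^+(S)\ge k-\varphi(T)+d$, which is (b).

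For (c), consider any cut after the deletion. If one of its free edges survives, the cut has capacity at least $d$. Otherwise it had $\varphi\le k$ free edges, and it lost at most $k-\varphi$ priced edges. By (a) and (b), capacity at least $d$ remains.

If $u$ is integral, the flow can be decomposed into $d$ unit paths, so $u$ is $k$-resilient. □

**LEMMA 2.2.** *Let $0\le j<k$, and let $S$ be closed with $b(S)\ge j+1$. Then $G$ has an $s$–$t$ cut with at most $k-j$ free edges, whose priced edges are exactly those of the arcs leaving $S$. Consequently, $\mathsf{OPT}_{k-j}\ge\mathsf{WEAK}_j$.*

**PROOF.** Let $T$ consist of $S$, the vertices $a^-$ for which $a$ has an end in $S$, and the vertices $a^+$ for which the head of $a$ is in $S$. Then $\ell(T)=0$, so $\varphi(T)\le k-j$ by (2.1). The vertices $a^-$ and $a^+$ are separated exactly when $a$ leaves $S$.

Now let $u^b$ be $(k-j)$-resilient, and let $x_a$ be the sum of $\lfloor u^b(f)\rfloor$ over the priced edges $f$ of $a$. Fail all free edges of the above cut. These include the $d$ primary edges, so $d$ restoration paths cross the cut on priced edges. An edge $f$ carries at most $\lfloor u^b(f)\rfloor$ of these paths. Thus $x^+(S)\ge d$, and $x$ is an integral weak $j$-cover that costs no more than $u^b$. □

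It remains to construct instances in which a cheap strong cover is hard to distinguish from the absence of a cheap weak cover.

## 3. Backup Allocation with Few Primary Edges

We begin with the upper bound, which specializes the method of [6].

**LEMMA 3.1.** *There is a polynomial time $d$-approximation for $d$-bundle instances.*

**PROOF.** By minimum cost flow, compute a cheapest set of $k$ edge-disjoint $s$–$t$ paths in $G-E^p$, and a cheapest set of $k+1$ edge-disjoint $s$–$t$ paths in $G$. Of those that exist, take the cheaper, and give its edges capacity $d$. Any set of at most $k$ failures that includes a primary edge leaves one of the paths intact, so this allocation is $k$-resilient.

Let $H^*$ be the set of edges with capacity at least 1 in an optimal solution. If $H^*$ has no primary edge, then each of its $s$–$t$ cuts has at least $k$ edges. Otherwise we could fail such a cut together with one primary edge. If $H^*$ has a primary edge, then each of its $s$–$t$ cuts contains that edge, and so has at least $k+1$ edges. Thus $H^*$ contains a path system of one of the two kinds, and the chosen system costs at most $\mathsf{OPT}_k$ at unit capacity. □

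### 3.1. The Construction

We use Feige's theorem [11], in the form stated in [15, Section 2]. For all fixed $\kappa,\eta>0$, given a family of subsets of a ground set $\Omega$ and an integer $K$, it is NP-hard to distinguish the following cases.

- YES: some $K$ sets cover $\Omega$.
- NO: any $\ell\le\kappa K$ sets cover at most a fraction $1-(1-1/K)^\ell+\eta$ of $\Omega$.

We may assume $K\ge2$, so that $(1-1/K)^K\ge1/4$. Take $\eta=4^{-\kappa}/2$. In the NO case, any $\kappa K$ or fewer sets then leave at least a fraction $\eta$ of $\Omega$ uncovered.

Fix integers $d\ge1$, $j\ge0$ and $m\ge2$, and put
$$\kappa=2d^2m^2,\qquad H=2m/\eta,\qquad p=dmH,\qquad N=|\Omega|,\qquad W=KN^H .$$

The digraph has a vertex for every string $\omega$ over $\Omega$ of length at most $H$. The empty string is the *root*, and the strings of length $H$ are the *leaves*. There is also a vertex $(\omega,A)$ for every string $\omega$ with $|\omega|<H$ and every set $A$ in the family. The arcs are:

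- a free arc from $\omega e$ to $(\omega,A)$ for each $e\in A$;
- a priced *set arc* from $(\omega,A)$ to $\omega$, of cost $N^{H-|\omega|}$;
- a priced *direct arc* from each leaf to the root, of cost $pK$.

Each leaf has weight $j+1$, the root has weight $-(j+1)N^H$, and all other weights are 0. Since $H$ is a constant, the size, weights and costs are polynomially bounded.

**LEMMA 3.2.** *In the YES case, $\mathsf{STRONG}\le(j+1+1/m)\,pW$.*

**PROOF.** Fix a cover of $\Omega$ by $K$ sets. Put $x=d$ on all set arcs belonging to these sets, $x=j+1$ on all direct arcs, and $x=0$ elsewhere. The cost is $dHW+(j+1)pW$, and $dH=p/m$.

A closed set $S$ with $b(S)\ge1$ contains a leaf and does not contain the root. The direct arcs contribute exactly $b(S)$ to $x^+(S)$. The leaf also has a path to the root consisting of free arcs and set arcs with $x=d$. This path must leave $S$ on a set arc, which contributes a further $d$. □

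**LEMMA 3.3.** *In the NO case, $\mathsf{WEAK}_j\ge(1-1/m)\,d\,pW$.*

**PROOF.** Let $x$ be an integral weak $j$-cover. Call a set arc *bought* if $x\ge1$ on it. Call a string *live* if it can reach the root along free arcs and bought set arcs. Thus $\omega e$ is live exactly when $\omega$ is live and the arc from $(\omega,A)$ is bought for some $A\ni e$. Let $\lambda_i$ be the fraction of strings of length $i$ that are live. Then $1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_H$.

Suppose first that $\lambda_H<1/m$. For a leaf that is not live, let $S$ be the set of vertices it reaches along free arcs and bought set arcs. This set is closed, and it contains neither the root nor another leaf, so $b(S)=j+1$. The only arc leaving $S$ on which $x$ can be positive is the direct arc of the leaf. That arc therefore has $x\ge d$. Summing over such leaves gives $c(x)\ge(1-1/m)\,d\,pW$.

Suppose next that $\lambda_H\ge1/m$. Call a string *rich* if more than $\kappa K$ bought set arcs enter it, and let $\rho_i$ be the fraction of strings of length $i$ that are rich. If $\omega$ is not rich and $|\omega|<H$, at least a fraction $\eta$ of the strings $\omega e$ are not live. Applying this to the live strings gives
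$$\lambda_i-\lambda_{i+1}\ge\eta(\lambda_i-\rho_i)\qquad(0\le i<H).$$
The left sides sum to at most 1, so
$$\sum_{i<H}\rho_i\ \ge\ \frac Hm-\frac1\eta\ =\ \frac H{2m}.$$
The set arcs entering rich strings of length $i$ cost at least $\rho_iN^i\cdot\kappa K\cdot N^{H-i}=\rho_i\kappa W$. Hence $c(x)\ge\kappa HW/(2m)=d\,pW$. □

**THEOREM 3.4.** *Fix integers $d\ge2$ and $j\ge0$, and a number $\alpha$ with $1\le\alpha<d/(j+1)$. Given a $d$-bundle instance, an integer $k$ and a number $C$, it is NP-hard to distinguish $\mathsf{OPT}_{k+j}\le C$ from $\mathsf{OPT}_k>\alpha C$. In particular, with $k$ in the input, the ratio $d$ of Lemma 3.1 is best possible unless P = NP.*

**PROOF.** Choose $m$ with $(1-1/m)d>\alpha(j+1+1/m)$, and let $C=(j+1+1/m)pW$. Apply the reduction of Section 2.1, and write its failure parameter as $k+j$. In the YES case, Lemmas 2.1 and 3.2 give $\mathsf{OPT}_{k+j}\le C$. In the NO case, Lemmas 2.2 and 3.3 give $\mathsf{OPT}_k>\alpha C$. The last statement is the case $j=0$. □

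## 4. Dependence on the Number of Failures

The construction of Section 3 grows too quickly with $d$ to give a strong bound in terms of $k$. We now give a construction whose size is polynomial in the gap.

A *projection game* $\Gamma$ consists of a bipartite multigraph with sides $Y,Z$ and edge set $R$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for every edge. We assume that no vertex is isolated. A labeling of the vertices *satisfies* $e=(y,z)$ if $\pi_e$ maps the label of $y$ to the label of $z$. The largest fraction of edges satisfied by one labeling is $\mathrm{val}(\Gamma)$. The *size* of $\Gamma$ is $N=|R|+|\Sigma|$.

### 4.1. The Construction

Let $h\ge1$ be an integer, and put
$$\Delta=h(2h+1),\qquad B=\Delta-2h,\qquad d=hB .$$
Note that $\Delta\le3h^2$ and $h\le d\le2h^3$.

The digraph will have *sources* of weight $B$, each attached to $\Delta$ *exits* of weight $-1$. A set of positive weight can contain a source together with all but $2h+1$ of its exits. In effect, the adversary can force a source to send $d$ units to any $2h+1$ of its exits or through its direct arc. If the game is satisfiable, one label at the source serves all these choices. If the game has small value, a typical source must pay for $h$ of them separately.

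Choose a prime $q$ with $\max\{|R|,\Delta\}<q\le2\max\{|R|,\Delta\}$. Regard $R$ and $[\Delta]=\{1,\dots,\Delta\}$ as subsets of $\mathbb F_q$. For each $z\in Z$, fix a map $\psi_z$ from $\mathbb F_q$ to the edges at $z$, under which each edge has at most $2q/\deg(z)$ preimages.

An *exit* is a triple $(y,i,\xi)\in Y\times[\Delta]\times\mathbb F_q$. A *source* is a tuple $w=(\alpha_0,\alpha_1,\alpha_2,\alpha_3,e)\in\mathbb F_q^4\times R$, so there are $W=q^4|R|$ sources. Let $z(w)$ be the end of $e$ in $Z$. For $i\in[\Delta]$ define
$$P_w(i)=\alpha_0+\alpha_1i+\alpha_2i^2+\alpha_3i^3+e\,i^4,\qquad e_i(w)=\psi_{z(w)}(\alpha_2+i\alpha_3).$$
Let $y_i(w)$ be the end of $e_i(w)$ in $Y$. The *$i$th exit of $w$* is
$$v_i(w)=(y_i(w),\,i,\,P_w(i)).$$

We need two properties of this system.

**(E1)** Each source has $\Delta$ distinct exits, and two sources share at most four exits. Indeed, their polynomials are distinct and have degree at most four.

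**(E2)** Let $w$ be a uniformly random source, and let $i\ne i'$. Then $z(w)=z$ with probability $\deg(z)/|R|$. Given $z(w)=z$, the edge $e_i(w)$ takes each value with probability at most $2/\deg(z)$. The pair $(e_i(w),e_{i'}(w))$ takes each value with probability at most $4/\deg(z)^2$. Finally, $(P_w(i),P_w(i'))$ is uniform on $\mathbb F_q^2$ and independent of $z(w)$, $e_i(w)$ and $e_{i'}(w)$.

Property (E2) holds because the values of a random affine function at two distinct points are independent and uniform. Apply this to $(\alpha_2,\alpha_3)$, and then to $(\alpha_0,\alpha_1)$ with the other coordinates fixed.

The vertices of the digraph are the sources, of weight $B$; the exits, of weight $-1$; and a root $r$, of weight $-BW$. In addition, each source $w$ and each exit $v$ has *label vertices* $(w,\tau)$ and $(v,\sigma)$, for $\tau,\sigma\in\Sigma$, of weight 0. The arcs are:

- a priced arc from each source $w$ to each $(w,\tau)$, of cost $\Delta$;
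- a free arc from $(w,\tau)$ to $(v_i(w),\sigma)$ whenever $\pi_{e_i(w)}(\sigma)=\tau$;
- a priced arc from each $(v,\sigma)$ to the exit $v=(y,i,\xi)$, of cost $q^3\deg(y)$;
- a priced *direct arc* from each source to $r$, of cost $h\Delta$.

The numbers $q^3\deg(y)$, summed over all exits, total $\Delta W$. Put $C=d\Delta W$.

### 4.2. Analysis

**LEMMA 4.1.** *Let $x$ equal $B$ on every direct arc. Suppose that, with free arcs uncapacitated, $x$ supports a flow of value $d$ from $w$ to $v_i(w)$, separately for each $w$ and $i$. Then $x$ is a strong cover. Consequently, if $\mathrm{val}(\Gamma)=1$, then $\mathsf{STRONG}\le3C$.*

**PROOF.** Let $S$ be closed with $b(S)\ge1$. Then $r\notin S$. If $S$ contains $n_1$ sources and $n_2$ exits, the direct arcs contribute $Bn_1=b(S)+n_2$ to $x^+(S)$.

If some source in $S$ has an exit outside $S$, the flow between them leaves $S$ on priced arcs. These are not direct arcs, since no arc leaves $r$. They contribute a further $d$, as required.

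Otherwise $S$ contains all exits of its sources. By (E1), any $m\le h$ sources have together at least
$$m\Delta-4\binom m2=m(\Delta-2m+2)\ge mB$$
exits. So $n_1\le h$ would imply $b(S)\le0$. Hence $n_1>h$, and taking $m=h$ gives $n_2\ge hB=d$. The direct arcs alone now contribute at least $b(S)+d$.

Finally, suppose that a labeling $g$ satisfies all edges. Put $x=d$ on the arc from each source $w$ to $(w,g(z(w)))$, and on the arc from $(v,g(y))$ to each exit $v=(y,i,\xi)$. Put $x=B$ on the direct arcs. The required flows exist, and each of the three kinds of priced arcs costs $C$ in total. □

**LEMMA 4.2.** *If $\mathrm{val}(\Gamma)\le(2h)^{-16}$, then $\mathsf{WEAK}_0\ge hC/4$.*

**PROOF.** Suppose that $x$ is an integral weak 0-cover with $c(x)<hC/4$. For an exit $v$, let $L_v$ be the set of labels $\sigma$ with $x\ge1$ on the arc from $(v,\sigma)$ to $v$. For a source $w$, put
$$\Pi_i(w)=\pi_{e_i(w)}\big(L_{v_i(w)}\big).$$
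Call $w$ *separated* if $\Pi_1(w),\dots,\Pi_\Delta(w)$ are pairwise disjoint. We show that at least half of the sources are separated, and that each separated source is expensive.

*The lists are short.* Let $w$ be uniformly random. By (E2), $v_i(w)=(y,i,\xi)$ with probability at most $2\deg(y)/(q|R|)=2q^3\deg(y)/W$. Therefore
$$\mathbb E\sum_{i}|L_{v_i(w)}|\le\frac{2c(x)}W<\frac{hd\Delta}2 .$$
Put $\Lambda=2hd\Delta$. By Markov's inequality, with probability at least $3/4$ all the lists $L_{v_i(w)}$ have size at most $\Lambda$.

*Short lists rarely agree.* Fix $i\ne i'$. Consider edges $f=(y,z)$ and $f'=(y',z)$ and elements $\xi,\xi'\in\mathbb F_q$. Say that $(f,f',\xi,\xi')$ *collides* if the lists $L=L_{(y,i,\xi)}$ and $L'=L_{(y',i',\xi')}$ both have size at most $\Lambda$, and $\pi_f(L)\cap\pi_{f'}(L')\ne\emptyset$. Let $\theta$ be the probability of a collision when $f$ is uniform in $R$, $f'$ is uniform among the edges at the $Z$-end of $f$, and $\xi,\xi'$ are independent and uniform.

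To bound $\theta$, construct a random labeling. First choose $\xi$ and $\xi'$ independently and uniformly. Each $y\in Y$ takes a uniform label from $L_{(y,i,\xi)}$. Independently, each $z\in Z$ chooses a uniform edge $f'=(y',z)$ and a uniform $\sigma'\in L_{(y',i',\xi')}$, and takes the label $\pi_{f'}(\sigma')$. Labels left undefined are chosen arbitrarily. Whenever $(f,f',\xi,\xi')$ collides, $f$ is satisfied with probability at least $\Lambda^{-2}$. Hence $\theta\le\Lambda^2\mathrm{val}(\Gamma)$.

By (E2), the tuple $(e_i(w),e_{i'}(w),P_w(i),P_w(i'))$ collides with probability at most $4\theta$. The probability that this happens for some $i<i'$ is at most
$$2\Delta^2\Lambda^2\,\mathrm{val}(\Gamma)=8h^2d^2\Delta^4\,\mathrm{val}(\Gamma)\le2592\,h^{16}(2h)^{-16}<\tfrac14 .$$
So at least $W/2$ sources are separated.

*A separated source is expensive.* We claim that $x$ spends at least $hd\Delta/2$ on the arcs leaving a separated source $w$. This is clear if its direct arc has $x\ge d/2$, so assume otherwise.

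Partition $[\Delta]$ into $h$ blocks of size $2h+1$. For a block $I$, put $\Pi_I=\bigcup_{i\in I}\Pi_i(w)$. Let $S$ consist of:

- the source $w$ and the vertices $(w,\tau)$ with $\tau\notin\Pi_I$;
- the exits $v_i(w)$ with $i\notin I$, together with all their label vertices;
- the vertices $(v_i(w),\sigma)$ with $i\in I$ and $\sigma\notin L_{v_i(w)}$.

The set $S$ is closed. Indeed, a free arc from $(w,\tau)$ to $(v_i(w),\sigma)$, with $i\in I$ and $\sigma\in L_{v_i(w)}$, has $\tau\in\Pi_I$. Also
$$b(S)=B-(\Delta-2h-1)=1,$$
so $x^+(S)\ge d$.

Among the arcs leaving $S$, the vector $x$ can be positive only on the direct arc of $w$ and on the arcs from $w$ to $(w,\tau)$ with $\tau\in\Pi_I$. The latter arcs therefore carry at least $d/2$. The $h$ sets $\Pi_I$ are disjoint, and each of these arcs has cost $\Delta$. This proves the claim.

Summing over the separated sources gives $c(x)\ge(W/2)(hd\Delta/2)=hC/4$, a contradiction. □

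Combining these lemmas with Lemmas 2.1 and 2.2 gives the following.

**THEOREM 4.3.** *Given a projection game $\Gamma$ of size $N$ and an integer $h\ge1$, one can construct in time $(Nh)^{O(1)}$ a bundle instance, an integer $k$ with $h\le k\le(Nh)^{O(1)}$, and a number $C$ such that*

- *if $\mathrm{val}(\Gamma)=1$, then $\mathsf{OPT}_k\le3C$;*
- *if $\mathrm{val}(\Gamma)\le(2h)^{-16}$, then $\mathsf{OPT}_k\ge hC/4$.*

### 4.3. Hardness of Approximation

We use the following forms of three standard hypotheses.

- *ETH* [13]: satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$.
- *Gap-ETH* [9], [16]: for some $\delta,\eta>0$, no $O(2^{\delta m})$ time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least a fraction $\eta$ of the clauses.
- *The Projection Games Conjecture* [17], of which we need only this consequence: for some $\delta>0$, it is NP-hard to distinguish games of size $N$ and value 1 from games of size $N$ and value at most $N^{-\delta}$.

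**THEOREM 4.4.** *Let $k$ be part of the input. No polynomial time algorithm for backup allocation, even on bundle instances, achieves for all large $k$ the ratio*

(i) *$O(\log^ck)$, for any constant $c$, unless P = NP;*

(ii) *$2^{\log^{1-\varepsilon}k}$, for any $\varepsilon\in(0,1)$, unless NP ⊆ DTIME$(n^{\mathrm{polylog}\,n})$;*

(iii) *$k^{\gamma/\log\log\log k}$, for a suitable $\gamma>0$, assuming ETH;*

(iv) *$k^{o(1)}$, assuming Gap-ETH;*

(v) *$O(k^\gamma)$, for a suitable $\gamma>0$, assuming the Projection Games Conjecture and P ≠ NP.*

**PROOF.** By Theorem 4.3, a ratio below $h/12$ distinguishes value 1 from value at most $(2h)^{-16}$. We may start from games with weighted edges. In a game with $n_0$ edges, replace an edge of probability $\mu$ by $\lfloor2n_0\mu\rfloor$ copies, and discard isolated vertices. This leaves between $n_0$ and $2n_0$ edges, preserves value 1, and at most doubles the value.

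Dinur and Steurer [10, Corollary 1.4] show that, for every constant $a$, it is NP-hard to distinguish value 1 from value at most $\log^{-a}N$. Taking $a=16(c+1)$ allows $h=\Theta(\log^{c+1}N)$, while $\log k=O(\log N)$. This proves (i). For (v), take $h=\Theta(N^{\delta/16})$, so that $h\ge k^{\Omega(1)}$.

The other parts use parallel repetition with unordered questions; the resulting tradeoff for projection games is due to Dinur [9]. Start with the clause–variable game of a 3-CNF formula that has $m$ clauses and a constant gap. For $t\le m$, draw $t$ edges independently. Tell each player only the *set* of its endpoints, ask for labels on this set, and check all $t$ constraints.

This is a weighted projection game, and it has value 1 if the formula is satisfiable. Any strategy for it is also a strategy for the ordinary $t$-fold repetition. In the NO case its value is therefore $2^{-\Omega(t)}$, by Raz's theorem [19]. Its edges correspond to multisets of $t$ original edges, so there are at most $\binom{3m+t-1}{t}$ of them. Its alphabet has size $2^{O(t)}$. Theorem 4.3 now applies with
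$$h=2^{\Theta(t)},\qquad \log k=O\big(t\log(2m/t)\big).$$
The reduction, followed by any polynomial time algorithm, takes time $2^{O(t\log(2m/t))}$.

For (ii), obtain the constant gap from the PCP theorem, and take $t=\lceil\log^{1/\varepsilon}m\rceil$. The time is quasipolynomial, and $\log^{1-\varepsilon}k=o(t)$.

For (iii), the PCP theorem of [8] turns a formula with $n$ clauses into a gap formula with $m=n\,\mathrm{polylog}\,n$ clauses. Take $t=\lceil n/\log n\rceil$. The time is $2^{O(t\log\log n)}=2^{o(n)}$. Moreover $\log k=O(t\log\log n)$, and so $\log k/\log\log\log k=O(t)$. For small enough $\gamma$ the ratio is below $h/12$.

For (iv), take $t=\lceil\zeta m\rceil$, with the constant $\zeta>0$ small enough that the time is $O(2^{\delta m})$. Then $h\ge k^{\gamma}$ for some constant $\gamma>0$, and $k\to\infty$. A ratio of $k^{o(1)}$ is thus eventually below $h/12$. □

### 4.4. Integrality Gap of an LP Relaxation

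For unit primary capacities, consider the linear program that minimizes $\sum_ec_eu_e$ over $u\ge0$, subject to two families of constraints.

- **(L1)** For each $e\in E^p$, the capacities $\min\{u_f,1\}$ support a flow of value $k$ between the ends of $e$ in $G-e$.
- **(L2)** For each $F$ with $|F|\le k$, the capacities $u$ support in $G-F$ a fractional multicommodity flow that sends one unit between the ends of each $e\in F\cap E^p$.

The constraints (L1) form the relaxation (LP2) of [6]. The constraints (L2) add the effect of simultaneous primary failures.

**THEOREM 4.5.** *For some $\gamma>0$, there are bundle instances with arbitrarily large $k$ on which this linear program has integrality gap at least $k^\gamma$.*

**PROOF.** Choose a prime $p$ between $4(2h)^{32}$ and $8(2h)^{32}$. Let $Y$, $Z$ and $\Sigma$ be copies of $\mathbb F_p$. Join every $y$ to every $z$, and put $\pi_{yz}(\sigma)=\sigma+yz$.

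A labeling $g$ defines $p$ lines $z\mapsto g(y)+yz$ with distinct slopes, and $p$ points $(z,g(z))$. The satisfied edges are the incidences between them; let their number be $I$. Two lines share at most one point, so convexity gives $I^2/p-I\le p^2$. Hence $I\le p^{3/2}+p$, and $\mathrm{val}(\Gamma)\le2/\sqrt p\le(2h)^{-16}$. By Theorem 4.3, $\mathsf{OPT}_k\ge hC/4$, where $h\le k\le h^{O(1)}$.

Now put $x=B$ on the direct arcs and $x=d/p$ on all other priced arcs. This costs $3C$. Every $\pi_{yz}$ is a bijection, so $x$ supports the flows required by Lemma 4.1 and is a strong cover.

Let $u$ be the vector given by Lemma 2.1. It satisfies (L2) by part (c). By parts (a) and (b), every $s$–$t$ cut has $\sum_f\min\{u_f,1\}\ge k+1$, which gives (L1). The gap is therefore at least $h/12$. □

## 5. Simultaneous Primary and Backup Allocation

We now remove parallel edges and nonuniform costs, and extend the lower bounds to other models. Start with the graph $G$ of Section 2.1, and form $G^*$ as follows.

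1. Replace the $i$th primary edge by an edge $st_i$ to a new vertex $t_i$. Join $t_i$ to $t$ by $k+1$ new free edges.
2. Subdivide once every free edge other than the edges $st_i$. Let $n_0$ be the number of edges that are now not priced, and put $M=2dn_0$.
3. Replace each priced edge of cost $c$ by a *priced path* of $Mc$ edges.

Give every edge cost 1. The graph $G^*$ is simple. We consider three problems on it, each with $k$ failures.

- **(P1)** Backup allocation for the primary star $st_1,\dots,st_d$ with unit capacities.
- **(P2)** Simultaneous primary and backup allocation with local restoration, each terminal pair using a single primary path. The traffic is either a unit demand between $s$ and each $t_i$, or is given by the hose model of [6], with threshold $d$ at $s$ and threshold 1 at each $t_i$.
- **(P3)** Simultaneous allocation with end-to-end restoration for the same unit demands. After a failure each demand may move to any single path, using primary and backup capacity alike.

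In (P2) and (P3), the objective is the total cost of primary and backup capacity.

**LEMMA 5.1.** *The optimum of each of (P1)–(P3) lies between $M\cdot\mathsf{WEAK}_0$ and $M(\mathsf{STRONG}+1)$.*

**PROOF.** For the upper bound, use the unit star as the primary network. It carries the traffic in every case. Apply Lemma 2.1 to an optimal integral strong cover, obtaining $u$. Give each priced path the capacity of its edge under $u$, and give the other $n_0$ edges backup capacity $d$. The total cost is at most $M\cdot\mathsf{STRONG}+dn_0+d\le M(\mathsf{STRONG}+1)$.

After at most $k$ failures, each $t_i$ still has one of its $k+1$ connections to $t$. The failures elsewhere correspond to at most $k$ failures in $G$, so Lemma 2.1(c) provides $d$ unit paths from $s$ to $t$. Transfer them to $G^*$, replacing a use of the $i$th primary edge by $st_i$ and a surviving connection from $t_i$ to $t$. For each failed edge $st_i$, extend a different one of these paths from $t$ to $t_i$. This restores all failed primary edges within the capacities, and it also yields an end-to-end restoration.

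For the lower bound, take any solution. For each priced edge $f$ of $G$, let $u_f$ be the least total capacity of an edge on its path, rounded down. Let $x_a$ be the sum of $u_f$ over the priced edges of $a$. The solution costs at least $Mc(x)$.

Let $S$ be closed with $b(S)\ge1$. Take the cut of Lemma 2.2, and place all the $t_i$ on the side of $t$. For each free edge of this cut, fail one corresponding edge of $G^*$, choosing $st_i$ for the $i$th primary edge. This uses at most $k$ failures.

In each model, one unit must still travel from $s$ to each $t_i$ along a single walk, simultaneously and within the total capacities. (In the hose model these demands form a valid demand matrix.) Each walk traverses some priced path of the cut from end to end. At most $u_f$ walks traverse the path of $f$. Hence $x^+(S)\ge d$, and $x$ is an integral weak 0-cover. □

**THEOREM 5.2.** *Let $k$ be part of the input. The lower bounds of Theorem 4.4 hold for each of (P1)–(P3) on simple graphs with unit costs. For every fixed $d\ge2$ and $\varepsilon>0$, these problems are also NP-hard to approximate within $d-\varepsilon$.*

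**PROOF.** The arc costs in Sections 3 and 4 are bounded by a polynomial in the size of $G$. So $G^*$ has size polynomial in that of $G$, and $k$ is unchanged. Use Lemma 5.1 in place of Lemmas 2.1 and 2.2. The additive 1 is at most $pW/m$ in Section 3, and at most $C$ in Section 4. The gaps become $(1-1/m)d/(1+2/m)$ and $h/16$, which suffice for the same conclusions. □

## 6. Two Cases with a Ratio Independent of $k$

In our hard instances, the adversary must fail all $d$ primary edges, because any survivor would carry the traffic of the others. The instances also distinguish cuts with $k$ free edges from cuts with $k+1$. We now show that removing either feature permits much better algorithms.

We use a theorem of Chekuri and Shepherd [7]. If all degrees of a multigraph are even, and each of a set of vertex pairs is joined by $2\lambda$ edge-disjoint paths, then there are $\lambda$ edge-disjoint forests, each of which connects every pair.

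**LEMMA 6.1.** *Suppose that each of $n$ vertex pairs is joined by $\lambda\ge1$ edge-disjoint paths in a multigraph $H$. Then one can choose one path for each pair so that every edge is used at most $2\lceil n/\lambda\rceil$ times.*

**PROOF.** Double every edge and apply the theorem of [7]. Route at most $\lceil n/\lambda\rceil$ pairs in each forest. Every edge of $H$ has copies in at most two forests. □

As in [6], we group the primary edges by capacity. For $i\in\mathbb Z$, let $E_i^p=\{e\in E^p:2^i\le u^p(e)<2^{i+1}\}$. The algorithm has parameters $\kappa$ and $\mu$, and does the following for each nonempty group.

- Use Jain's 2-approximation [14] to find a subgraph $H_i$ with $\kappa$ edge-disjoint paths between the ends of each $e\in E_i^p$.
- Add $\mu2^{i+2}$ units of backup capacity to every edge of $H_i$.

**THEOREM 6.2.** *The following hold for arbitrary primary networks and capacities.*

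(i) *The variant of backup allocation in which $u^b$ must vanish on $E^p$ has a polynomial time 16-approximation, for all $k$.*

(ii) *Let $j\ge1$ and $m=\min\{k,|E^p|\}$. If a $(k+j)$-resilient allocation exists, then one can find in polynomial time a $k$-resilient allocation of cost at most $16\lceil m/j\rceil\,\mathsf{OPT}_{k+j}$.*

**PROOF.** For (i), run the algorithm in $G-E^p$ with $\kappa=k$ and $\mu=1$. For (ii), run it in $G$ with $\kappa=k+j$ and $\mu=\lceil m/j\rceil$.

Let $u^*$ be the optimal solution with which we compare, and put $H_i^*=\{f:u^*(f)\ge2^i\}$. The ends of each $e\in E_i^p$ are joined by $\kappa$ edge-disjoint paths in $H_i^*$. Otherwise, failing $e$ and at most $\kappa-1$ other edges would leave no path of capacity $u^p(e)$. Thus $c(H_i)\le2c(H_i^*)$. Summing a geometric series on each edge gives $\sum_i2^ic(H_i^*)\le2c(u^*)$. So the algorithm pays at most $16\mu\,c(u^*)$.

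Consider a set $F$ of at most $k$ failures that contains $n\ge1$ edges of $E_i^p$. In case (i), $H_i$ has no primary edges and loses at most $k-n$ edges. The ends of each of the $n$ failed edges are therefore still joined by $n$ edge-disjoint paths in $H_i-F$. In case (ii), they are joined by $j$ such paths, and $n\le m$.

In both cases Lemma 6.1 gives restoration paths that use each edge of $H_i-F$ at most $2\mu$ times. Each path carries less than $2^{i+1}$ units, so the group fits in the capacity added for it. □

With $j=\lceil\varepsilon k\rceil$, part (ii) gives the factor $16\lceil1/\varepsilon\rceil$. On $d$-bundle instances it gives at most $16\lceil d/j\rceil$. For fixed $d>j$, this is optimal up to a constant factor unless P = NP, by Theorem 3.4.

## 7. Conclusions

When $k$ is part of the input, the capacity multiplication in the algorithm of [6] is exactly optimal on bundles with a fixed number of primary edges, unless P = NP. Under Gap-ETH, the ratio $O(k)$ can be improved at most to a fixed power of $k$.

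We have not determined that power. The exponents in Theorems 4.4(v) and 4.5 are small, and a ratio such as $O(\sqrt k)$ is consistent with our results. Two further questions remain. Does a lower bound of $k^{\Omega(1)}$ follow from P ≠ NP alone? Is there a ratio independent of $k$ when running time $n^{f(k)}$ is allowed?
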